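\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}

\begin{document}

\title{Fermionic Magic States under Random Free-Fermion Evolution\\ Form Designs of Linear Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Products of fermionic magic states remain efficiently learnable after an unknown free-fermion evolution. We ask how many copies are needed before such a state can be told apart from a Haar-random state at all. We consider half-filled products of balanced two-branch blocks of fixed size on $m$ modes, including the Fermion Sampling input. After one Haar-random number-conserving Gaussian unitary, $t\geq2$ copies of the state are at trace distance $\Theta(\min\{1,t/m\})$ from $t$ copies of a Haar-random state. The ensemble is therefore an approximate state design of order linear in $m$, and no half-filled input achieves more than linear order. The upper bound extends to general Gaussian evolution. This gives designs of linear order from $O(m)$ non-Gaussian gates, where previous guarantees for doped matchgate circuits concerned order two. The block structure is invisible to every measurement on $o(m)$ copies, whereas a polynomial-time test detects it with $O(m)$ copies.
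\end{abstract}

\maketitle

\section{Introduction}

A quantum state with a short classical description can look structureless to an observer who holds few copies of it. State designs make this precise: an ensemble is an approximate $t$-design if $t$ copies of a sample are nearly indistinguishable from $t$ copies of a Haar-random state~\cite{AE}. For a learnable family, the largest such $t$ marks the point at which its structure begins to be visible. For Clifford circuits, a small amount of magic is known to suffice for designs of high order~\cite{Haf,ZVGB}.

In fermionic systems, magic is supplied by non-Gaussian states~\cite{Heb}. The standard example is a product of the states $(\ket{0011}+\ket{1100})/\sqrt2$ followed by a random Gaussian unitary, as in Fermion Sampling~\cite{FS}. Heo, Shin, and Oh showed that this state, and a broad family of similar block products, can be reconstructed in polynomial time from particle reduced density matrices (RDMs) of bounded order~\cite{HSO}. Amidi, Asadian, and Moosavian obtained learning algorithms for evolution that does not conserve particle number~\cite{AAM}.

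Less is known about how random these states are. Their output probabilities anticoncentrate~\cite{FS}, with a collision ratio tending to the Porter--Thomas value~\cite{MK,CTE}, and Ref.~\cite{CTE} also studies higher moments of these probabilities. Such results concern occupation measurements. For arbitrary measurements, the commutant of the Gaussian group is known~\cite{STT}, and the two-design property of Gaussian-invariant ensembles can be tested by Bell sampling~\cite{Tar}. Already at order two, the number of non-Gaussian gates must grow with the number of modes $m$~\cite{LB}. The closest result is that of Ballar Trigueros \emph{et al.}~\cite{doped}. They obtain state two-designs from $O(m)$ non-Gaussian gates interleaved with independent random Gaussian unitaries, and give numerical evidence for orders three and four. To our knowledge, no design guarantee of order three or higher was known for the Gaussian orbit of a block product.

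This leads us to ask how many copies reveal that a state of Ref.~\cite{HSO} has any structure beyond its particle number. We answer the question for blocks with two branches of equal weight. The optimal advantage from $t$ copies is of order $t/m$ until it saturates. One layer of magic and one random Gaussian unitary thus give a design of linear order, and a dimension count shows that no other input improves this scaling.

Our proof bounds the $2t$-th moment of the overlap of two random members of the ensemble. This is a polynomial of degree $mt$ in the entries of an $m\times m$ unitary and their conjugates, so expansions at fixed degree do not apply. We instead show that the $2t$ replicas of the state organize into pairs, up to an exponentially small error. The interaction between pairs is governed by the traceless parts of the RDMs, which we control through their block factorization. The representation-theoretic setting is skew Howe duality~\cite{Howe}, also used in Refs.~\cite{MK,CTE}. Our average over Gaussian states of the replicas is a variant of the color--flavor transformation~\cite{Zirn}, and one step adapts the Combes--Thomas argument~\cite{CT}.

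The results are stated in Sec.~\ref{sec:setup}, and Sec.~\ref{sec:overview} introduces the two estimates behind them. We derive the upper bound in Sec.~\ref{sec:upper} and its optimality in Sec.~\ref{sec:lower}. The appendices prove the two estimates and treat general Gaussian evolution.

\section{Problem setup and main results}\label{sec:setup}

\subsection{Fock space and state family}

Fix $p\geq2$, and let $m=2pn$ and $N=m/2$. Write $H=\CC^m$ for the one-particle space and $V=\wedge^NH$ for the half-filled sector, of dimension $D=\binom mN$. For $I\subseteq[m]$, let $e_I=\hat c_I^\dagger\ket{\mathrm{vac}}$ be the Fock state occupying $I$. Divide $[m]$ into consecutive intervals $I_{1,1},I_{1,2},\ldots,I_{n,1},I_{n,2}$ of length $p$, and set
\begin{align}
\Psi=\omega_1\wedge\cdots\wedge\omega_n\in V,\qquad \omega_b=\frac{e_{I_{b,1}}+e_{I_{b,2}}}{\sqrt2}.
\end{align}
The two terms of $\omega_b$ are its \emph{branches}. A matrix $U\in\mathrm U(m)$ acts on Fock space as the passive Gaussian unitary $\hat U=\wedge U$. The states $\hat U\Psi$ form the homogeneous family of Ref.~\cite{HSO} with two equally weighted branches per block. The case $p=2$ is the Fermion Sampling state.

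\subsection{Distinguishing problem and main results}

\begin{problem}\label{prob}
Given $t$ copies of a state, decide whether it is $\hat U\Psi$ for a Haar-random $U\in\mathrm U(m)$ or a Haar-random unit vector in $V$. Arbitrary joint measurements are allowed.
\end{problem}

Let $P_{\mathrm{sym}}$ project onto the symmetric subspace of $V^{\otimes t}$, of dimension $d_t=\binom{D+t-1}{t}$. The two hypotheses and their trace distance are
\begin{align}
\rho_t=\E_U\bigl(\hat U\ket\Psi\bra\Psi\hat U^\dagger\bigr)^{\otimes t},\qquad \sigma_t=\frac{P_{\mathrm{sym}}}{d_t},\qquad \varepsilon_t=\frac12\|\rho_t-\sigma_t\|_1.
\end{align}
With equal priors, the optimal success probability is $(1+\varepsilon_t)/2$. Throughout, $m$ is sufficiently large in terms of $p$. The symbol $C$ denotes constants that depend only on $p$ and may change between occurrences.

\begin{theorem}[Distance from Haar-random states]\label{thm:main}
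There are constants $c_p,C_p>0$ such that, for every $t\geq2$,
\begin{align}
c_p\min\{1,t/m\}\leq\varepsilon_t\leq C_p\,t/m.
\end{align}
\end{theorem}

The ensemble is thus an $\varepsilon$-approximate design of order $\lfloor\varepsilon m/C_p\rfloor$. By the triangle inequality, $\Omega(m)$ copies are also needed to decide between two fixed block sizes $p\neq p'$. The upper bound persists without particle-number conservation.

\begin{theorem}[General Gaussian evolution]\label{thm:active}
Let $\hat O$ be the Gaussian unitary of a Haar-random $O\in\mathrm{SO}(2m)$. The averaged state of $t$ copies of $\hat O\Psi$ is within trace distance $Ct/m$ of that of a Haar-random state in the parity sector containing $V$.
\end{theorem}

Each block is prepared by a circuit of constant size. Both ensembles therefore use $O(m)$ non-Gaussian gates, all fixed and applied before the random evolution. Finally, a linear number of copies is enough for an efficient test, and no choice of input avoids this threshold.

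\begin{theorem}[Linearly many copies suffice]\label{thm:test}
(a) A polynomial-time quantum algorithm using $O(m)$ copies accepts $\hat U\Psi$ with probability at least $2/3$ for every $U$, and accepts a Haar-random state with probability at most $1/3$.

(b) If $\Psi$ is replaced by any unit vector in $V$, then $\varepsilon_{3m}\geq1-e^{-\Omega(m^2)}$.
\end{theorem}

\section{Proof overview}\label{sec:overview}

We call the factors of $V^{\otimes q}$ \emph{replicas}. They embed in $\wedge(H\otimes\CC^q)$ by multiplying their creation polynomials in the order $1,\ldots,q$.

\subsection{A guiding two-copy example}\label{sec:two}

On two replicas, consider the observable
\begin{align}
\Lambda=\sum_{i=1}^m\bigl(\hat c_{i,1}^\dagger\hat c_{i,2}+\hat c_{i,2}^\dagger\hat c_{i,1}\bigr),
\end{align}
which commutes with the evolution. Its terms commute with each other. The $i$-th term acts as a Pauli $X$ when mode $i$ is occupied in exactly one replica, and as zero otherwise. On two Fock states that differ in $d$ modes, $\Lambda$ is therefore distributed as a sum of $d$ independent signs, with fourth moment $3d^2-2d$. For the maximally mixed state on $V\otimes V$, the hypergeometric law gives $\E d=m/2$ and $\operatorname{Var}d=m^2/(4(m-1))$. Hence
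\begin{align}\label{eq:mix}
\avg{\Lambda^2}_{\mathrm{mix}}=m/2,\qquad \avg{\Lambda^4}_{\mathrm{mix}}\leq3m^2/4.
\end{align}

In $\Psi\otimes\Psi$, we have $\Lambda=\sum_b\Lambda_b$ with independent, symmetrically distributed block terms. With probability $1/2$, the replicas choose the same branch and $\Lambda_b=0$. Otherwise they form a GHZ state, and $\Lambda_b$ is a sum of $2p$ signs that are uniform subject to a fixed product. These signs are four-wise independent for $p\geq3$, and their product is $+1$ for $p=2$. In both cases $\avg{\Lambda_b^2}=p$ and $\avg{\Lambda_b^4}\geq6p^2-2p$, so
\begin{align}\label{eq:magic}
\avg{\Lambda^2}_{\Psi\otimes\Psi}=m/2,\qquad \avg{\Lambda^4}_{\Psi\otimes\Psi}\geq3m^2/4+n(3p^2-2p)\geq3m^2/4+2m.
\end{align}
The fourth moments differ by order $m$, while $\Lambda^4$ fluctuates on the scale $m^2$. Combining all $\binom t2$ pairs of copies suggests an advantage of order $t/m$. The main task is to show that no measurement does better.

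The example also explains why the branches must be balanced. Weights $w$ and $1-w$ give $\avg{\Lambda^2}=2w(1-w)m$, so a constant number of copies detects any fixed $w\neq1/2$.

\subsection{Pairing of replicas}\label{sec:pairing}

Global phases cancel in $\rho_t$, so we now draw $U$ from $\mathrm{SU}(m)$. Under conjugation, $\operatorname{End}V=\bigoplus_{k=0}^N\cE_k$, where $\cE_k$ is irreducible with highest weight $(1^k,0^{m-2k},(-1)^k)$. The sum $\cE_0\oplus\cdots\oplus\cE_k$ is spanned by the operators $\hat c_I^\dagger\hat c_J$ with $|I|=|J|=k$ and has dimension $\binom mk^2$. Let $\varrho_k$ be the component of $\ket\Psi\bra\Psi$ in $\cE_k$, and define
\begin{align}
Y_k(U)=D\Tr(\varrho_k\hat U\varrho_k\hat U^\dagger),\qquad Y(U)=\sum_kY_k(U)=D\,|\bra\Psi\hat U\ket\Psi|^2.
\end{align}
Then $\E Y^t=D^t\Tr\rho_t^2$ is the rescaled frame potential. We have $Y_0=1$ and $\E Y_k=0$ for $k\geq1$. Also $Y_1=0$, because the $1$-RDM of $\Psi$ is $I/2$. Our first estimate, proved in App.~\ref{app:low}, bounds $\|Y_k\|_q=(\E|Y_k|^q)^{1/q}$.

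\begin{proposition}[Moments of the few-body components]\label{prop:low}
There is $A\geq1$, depending only on $p$, such that for $1\leq k\leq m/4$ and $1\leq q\leq m/2$,
\begin{align}
\|Y_k\|_q\leq\bigl(A(q+k)/m\bigr)^{k/2}.
\end{align}
\end{proposition}

Fix $0<\delta<\min\{1/(32A),1/(10p)\}$ so small that $K=\lfloor\delta m\rfloor$ satisfies $\binom mK^2\leq2^{m/8}$. Set $L=\sum_{k\leq K}Y_k$. For $1\leq q\leq\delta m$ and $k\leq K$, we have $A(q+k)/m\leq1/16$. Thus
\begin{align}\label{eq:weighted}
\Bigl\|\sum_{k=1}^K2^k|Y_k|\Bigr\|_q\leq\frac{4A}m\sum_{k\geq2}(q+k)2^{2-k}\leq\frac{32Aq}m\leq1.
\end{align}
For $t\leq cm$, with $c>0$ small, the binomial expansion and $\E(L-1)=0$ give
\begin{align}\label{eq:Lt}
\E L^t\leq1+\sum_{q=2}^t\Bigl(\frac{et}q\Bigr)^q\Bigl(\frac{32Aq}m\Bigr)^q\leq1+C\frac{t^2}{m^2}\leq2.
\end{align}

We will replace the factors $L$ by $Y$ one at a time. Let $v\mapsto v^*$ be the antiunitary Hodge map on $V$, defined by $e_I^*=\pm e_{I^c}$ and $e_I\wedge e_I^*=e_{[m]}$. It commutes with $\mathrm{SU}(m)$, so $u\otimes v^*\mapsto\ket u\bra v$ identifies $V\otimes V$ with $\operatorname{End}V$. Counting inversions gives
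\begin{align}\label{eq:hodge}
\Psi^*=\pm\bigwedge_{b}\frac{e_{I_{b,1}}+(-1)^pe_{I_{b,2}}}{\sqrt2}.
\end{align}
Let $\Pi$ project $V\otimes V$ onto $\cE_0\oplus\cdots\oplus\cE_K$. As a sum of isotypic projectors, it commutes with the swap. We write $\Pi_e=\Pi_{rs}$ for its action on the replicas $e=\{r,s\}$, and regard it as the event that these replicas are paired.

Fix $t$. For $0\leq j\leq t$, set $x_j=(\Psi\otimes\Psi^*)^{\otimes j}$. For operators $O$ on $V^{\otimes2j}$ that commute with all $\hat U^{\otimes2j}$, define
\begin{align}
\avg O_j=D^j\bra{x_j}\Omega_jO\ket{x_j},\qquad \Omega_j=\E\bigl[L(U)^{t-j}\hat U^{\otimes2j}\bigr],\qquad M_j=\avg I_j=\E[Y^jL^{t-j}].
\end{align}
Every product $w$ of functions $Y_k$ has the form $\bra z\pi(U)\ket z$ for a unitary representation $\pi$. The operator $\E[w\,\hat U^{\otimes2j}]$ is then a partial expectation of the projector $\E[\pi(U)\otimes\hat U^{\otimes2j}]$. It is therefore positive, and it commutes with every $O$ as above. In particular, $\avg\cdot_j$ is a positive functional.

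Let $\cN=\sum_e\Pi_e$ count the pairs among the $2j$ replicas, and let $Q_j$ be its spectral projector onto $[0,j/2)$. Our second estimate is proved in App.~\ref{app:pair}.

\begin{proposition}[At least half of the replicas are paired]\label{prop:pair}
There are $\beta\in(0,1/8]$ and $c>0$, depending only on $p$, such that $\avg{Q_j}_j\leq e^{-\beta m}$ for $1\leq j\leq t\leq cm$.
\end{proposition}

\section{Closeness to Haar-random states}\label{sec:upper}

Let $2\leq t\leq cm$, where $c\leq\beta/4$ is small enough for Eq.~\eqref{eq:Lt} and Prop.~\ref{prop:pair}. Set $\zeta=2^{-m/4}$ and $\xi=e^{-\beta m/2}$. Let $\kappa_j=2j-1$ for even $p$ and $\kappa_j=j$ for odd $p$, and put $g_j=\kappa_1\cdots\kappa_j\leq2^jj!$.

\subsection{The frame potential}

\begin{lemma}[Pair projectors]\label{lem:pairs}
If $e$ and $e'$ share exactly one replica, then $\|\Pi_e\Pi_{e'}\|\leq\zeta$. If $O$ acts on the first $2j-2$ replicas, then $\avg{O\,\Pi_{2j-1,2j}}_j=\avg O_{j-1}$. For every replica $r$,
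\begin{align}\label{eq:counts}
\sum_{s\neq r}\avg{\Pi_{rs}}_j=\kappa_jM_{j-1},\qquad \sum_{(e,e'):\,e\cap e'=\varnothing}\avg{\Pi_e\Pi_{e'}}_j=j(j-1)\kappa_j\kappa_{j-1}M_{j-2}.
\end{align}
\end{lemma}

\begin{proof}
By Schur's lemma, each partial trace of $\Pi$ equals $\binom mK^2I/D$. Thus $\|\Pi_{12}\Pi_{13}\|^2\leq\Tr_{V^{\otimes3}}(\Pi_{12}\Pi_{13})=\binom mK^4/D\leq\zeta^2$. The second claim follows from $D\bra{x_1}\hat U^{\otimes2}\Pi\ket{x_1}=L(U)$.

The functional is invariant under permutations of the replicas that preserve the parity of their labels. For even $p$, Eq.~\eqref{eq:hodge} makes it invariant under all permutations. For odd $p$, the block states of $\Psi$ and $\Psi^*$ are orthogonal. Since $2K<n$, a $K$-body monomial leaves some block untouched, so its matrix element between $\Psi$ and $\Psi^*$ vanishes. Hence $\Pi_{rs}x_j=0$ when $p$ is odd and $r\equiv s\pmod2$. In either case, each replica has $\kappa_j$ contributing partners, and each contributing pair can be moved to the last position. Eq.~\eqref{eq:counts} now follows from the second claim.
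\end{proof}

We use these identities to pass from half of the replicas being paired to all of them. Set $G_j=M_j/g_j$, $G_*=\max_jG_j$, and $\Delta_j=\max\{0,G_j-G_{j-1}\}$, with $\Delta_0=0$. Lem.~\ref{lem:pairs} gives $\|\sum_{s\neq r}\Pi_{rs}\|\leq1+2j\zeta$, so $0\leq\cN\leq j+2j^2\zeta$. Checking the spectral ranges $[0,j/2)$, $[j/2,j]$, and $(j,j+2j^2\zeta]$ separately yields
\begin{align}
j-\cN\leq\frac2j\,\cN(j-\cN)+jQ_j+6j^2\zeta.
\end{align}
In $\cN^2$, at most $8j^3$ terms involve two pairs sharing exactly one replica. Eq.~\eqref{eq:counts} therefore gives
\begin{align}
\avg{j-\cN}_j=jg_j(G_j-G_{j-1}),\qquad \avg{\cN(j-\cN)}_j\leq j(j-1)g_j\Delta_{j-1}+8j^3\zeta M_j.
\end{align}
Together with Prop.~\ref{prop:pair}, these imply $\Delta_j\leq2\Delta_{j-1}+22t\zeta G_*+e^{-\beta m}$. Consequently,
\begin{align}
G_*-G_0\leq\sum_{j\leq t}\Delta_j\leq2^{t+1}\bigl(22t\zeta G_*+e^{-\beta m}\bigr).
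\end{align}
Since $G_0=\E L^t\leq2$ and $t\leq\beta m/4$, we conclude that
\begin{align}\label{eq:frame}
G_*\leq3,\qquad \sum_{j\leq t}\Delta_j\leq\xi,\qquad \Tr\rho_t^2\leq\Bigl(1+C\frac{t^2}{m^2}\Bigr)\frac{g_t}{D^t}.
\end{align}

\subsection{From the frame potential to trace distance}

For odd $p$, we have $g_t=t!$, as for Haar-random states. For even $p$, we have $g_t=(2t-1)!!$, which is exponentially larger. The excess comes from pairings among the $t$ physical copies. We remove it with a projector that barely changes $\rho_t$.

\begin{proof}[Proof of the upper bound in Thm.~\ref{thm:main}]
It suffices to treat $t\leq cm$. Let $\Theta_j$ project onto the common kernel of the $\Pi_{rs}$ with $r,s\in\{1,3,\ldots,2j-1\}$, and set $h_j=\avg{\Theta_j}_j$, with $h_0=G_0$. Let $\Pi'$ and $\Pi''$ be the sums of $\Pi_{2j-1,s}$ over odd $s\neq2j-1$ and over even $s$, respectively. Since $\Theta_j\Pi'=0$ and $\Theta_j=\Theta_j\Theta_{j-1}$,
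\begin{align}
\Theta_j=\Theta_j(I-\Pi'-\Pi'')+\Theta_j\Theta_{j-1}\Pi''.
\end{align}
The operators $\Theta_{j-1}$ and $\Pi''$ act on disjoint replicas. Lem.~\ref{lem:pairs} and Eq.~\eqref{eq:frame} give
\begin{align}
\avg{(I-\Pi'-\Pi'')^2}_j\leq g_j\Delta_j+4j^2\zeta M_j\leq2g_j\xi,\qquad \avg{\Theta_{j-1}(\Pi'')^2}_j\leq jh_{j-1}+g_j\xi.
\end{align}
The triangle inequality for the seminorm $\avg{O^\dagger O}_j^{1/2}$ then yields
\begin{align}
\sqrt{h_j/j!}\leq\sqrt{h_{j-1}/(j-1)!}+3\sqrt{2^j\xi}.
\end{align}
Summing over $j$ and using Eq.~\eqref{eq:Lt} and $2^t\xi\leq e^{-\beta m/4}$, we obtain $h_t\leq t!\,(1+Ct^2/m^2)$.

Regard $\Theta=\Theta_t$ as an operator on $V^{\otimes t}$ and put $\rho'=\Theta\rho_t\Theta$. It commutes with $\hat U^{\otimes t}$ and with permutations. Hence $\rho'$ is supported on the symmetric subspace, and $\|\rho'\|_\HS^2\leq\Tr(\Theta\rho_t^2)=h_t/D^t$. The range of $(I-\Theta)P_{\mathrm{sym}}$ is the symmetrization of $\operatorname{ran}\Pi\otimes\mathrm{Sym}^{t-2}V$, so its dimension is at most $2^{m/8}d_{t-2}$. By Cauchy--Schwarz, Eq.~\eqref{eq:frame}, and $d_s\leq e^{s^2/D}D^s/s!$,
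\begin{align}
(1-\Tr\rho')^2\leq2^{m/8}d_{t-2}\Tr\rho_t^2\leq6t^2\,2^{t+m/8}D^{-2}\leq2^{-m}.
\end{align}
The gentle measurement inequality $\|\rho_t-\rho'\|_1\leq2\sqrt{1-\Tr\rho'}$ and the bound on $h_t$ now give
\begin{align}\label{eq:L2}
\|\rho_t-\rho'\|_1\leq2\zeta,\qquad d_t\|\rho'-\sigma_t\|_\HS^2=d_t\|\rho'\|_\HS^2-2\Tr\rho'+1\leq Ct^2/m^2.
\end{align}
The inequality $\|\rho'-\sigma_t\|_1\leq\sqrt{d_t}\,\|\rho'-\sigma_t\|_\HS$ completes the proof.
\end{proof}

\section{Optimality of the linear order}\label{sec:lower}

Let $O$ be the compression of $\Lambda^4-\avg{\Lambda^4}_{\mathrm{mix}}$ to $V\otimes V$, and set $T=\sum_{r<s}O_{rs}$ on $V^{\otimes t}$. The operator $O$ commutes with $\hat U^{\otimes2}$. Since $V\otimes V$ is multiplicity free, it also commutes with the swap. Its partial traces vanish by Schur's lemma. Eqs.~\eqref{eq:mix} and~\eqref{eq:magic} give
\begin{align}\label{eq:signal}
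\Tr(\rho_tT)\geq t(t-1)m\geq t^2m/2.
\end{align}

Write $\tr$ for the normalized trace. Jensen's inequality and the description of $\Lambda$ by independent signs give $\tr O^4\leq C\avg{\Lambda^{16}}_{\mathrm{mix}}\leq Cm^8$. A term of $\tr T^4$ vanishes if some replica occurs in exactly one factor. The $O(t^4)$ remaining terms are each at most $\tr O^4$ by H\"older's inequality. Hence $\tr T=0$ and $\tr T^4\leq Ct^4m^8$.

These bounds transfer to $\sigma_t$. For a Haar-random $\psi$ and any $B$ with $\|B\|\leq1$, we have $\E|\bra\psi B\ket\psi-\tr B|\leq D^{-1/2}$. For $t\leq m^2$, both $T$ and $T^4$ are sums of polynomially many tensor products of such operators. Therefore
\begin{align}\label{eq:noise}
\Tr(\sigma_tT)=o(1),\qquad \Tr(\sigma_tT^4)\leq Ct^4m^8.
\end{align}

\begin{proof}[Proof of the lower bound in Thm.~\ref{thm:main}]
Since $\varepsilon_t$ is nondecreasing, assume $t\leq cm$. Eqs.~\eqref{eq:L2}--\eqref{eq:noise} give $\Tr[(\rho'-\sigma_t)T]\geq t^2m/3$. Let $T_>$ be the part of $T$ with eigenvalues of modulus above $u$. By Cauchy--Schwarz on the symmetric subspace,
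\begin{align}
|\Tr[(\rho'-\sigma_t)T_>]|\leq C\frac tm\bigl(\Tr\sigma_tT_>^2\bigr)^{1/2}\leq C\frac tm\cdot\frac{t^2m^4}u.
\end{align}
Choose $u$ to be a large constant times $tm^2$, so that this is at most $t^2m/6$. Then $u\|\rho'-\sigma_t\|_1\geq t^2m/6$. Replacing $\rho'$ by $\rho_t$ costs at most $2\zeta$ in trace norm, which proves the claim.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:test}]
(a) The distribution of $T$ in $(\hat U\Psi)^{\otimes t}$ does not depend on $U$. We bound its variance at $U=I$. Disjoint pairs are uncorrelated. Each pair has $\avg{O^2}\leq Cm^4$, because $\Lambda$ is a sum of $n$ bounded, independent, centered variables. Two pairs sharing one replica have covariance equal to the variance in $\Psi$ of the partial expectation $O^{(1)}=\bra\Psi_2O\ket\Psi_2$.

Expand $\Lambda^4=(\sum_b\Lambda_b)^4$. A term contributes to $O^{(1)}$ only if every block occurs an even number of times. The partial expectation of $\Lambda_b^2$ is the scalar $p$, since the block's $1$-RDM is $I/2$. Thus $O^{(1)}$ is a scalar plus $n$ bounded terms, and $\operatorname{Var}T\leq C(t^2m^4+t^3m^2)$.

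By Chebyshev's inequality and Eq.~\eqref{eq:noise}, under either hypothesis $T$ lies within $t^2m/10$ of its mean except with probability $C(m^2/t^2+1/t)$. This is small when $t$ is a large constant times $m$, and Eq.~\eqref{eq:signal} separates the two means. Finally, $T$ is the restriction of a sum of polynomially many Pauli strings with polynomially bounded coefficients. Phase estimation measures it to the required accuracy in polynomial time.

(b) For any input $\Phi\in V$, the coordinates of $(\hat U\Phi)^{\otimes t}$ are polynomials of degree $Nt$ in the $m^2$ entries of $U$. For $t=3m$, this gives $\operatorname{rank}\rho_t\leq\binom{Nt+m^2}{m^2}\leq(5e/2)^{m^2}<7^{m^2}$. On the other hand, $d_t\geq D^t/t!\geq8^{m^2}e^{-O(m\log m)}$. Measuring the support of $\rho_t$ gives $\varepsilon_t\geq1-\operatorname{rank}\rho_t/d_t$.
\end{proof}

\section{Discussion}

The states studied here are determined by RDMs of bounded order and can be learned in polynomial time~\cite{HSO}. Nevertheless, they imitate Haar-random states for as many copies as any passive Gaussian orbit can, up to a constant factor. The fourth moment of a two-copy observable, summed over all pairs of copies, already attains the optimal order of advantage.

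Our constants depend on $p$ and have not been optimized. We have also not treated blocks with $s\geq3$ equally weighted branches. Their $1$-RDM is again proportional to the identity, but the overlap bound of Lem.~\ref{lem:overlap} uses that two branches are complementary. It would also be useful to determine the threshold for measurements on one copy at a time, and the design order reached by the shallow circuits of Ref.~\cite{MK}.

\appendix

\section{Mathematical preliminaries}\label{app:prelim}

\emph{Skew Howe duality.} The commuting actions $\wedge(U\otimes I)$ and $\wedge(I\otimes W)$ decompose the Fock space of $q$ replicas as~\cite{Howe}
\begin{align}\label{eq:howe}
\wedge(H\otimes\CC^q)=\bigoplus_\nu\mathbb S_\nu(H)\otimes\mathbb S_{\nu'}(\CC^q).
\end{align}
Here $\nu$ ranges over partitions with at most $m$ rows of length at most $q$, the prime denotes transposition, and $\mathbb S$ denotes the Schur functor. Grouping by modes identifies this space with $(\wedge\CC^q)^{\otimes m}$, and identifies $\wedge(I\otimes W)$ with $(\wedge W)^{\otimes m}$. For any orthonormal basis $v_1,\ldots,v_q$, the vector $\bigotimes_i(v_1\wedge\cdots\wedge v_{\nu_i})$ lies in the summand $\nu$.

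Let $\lambda=\nu'$, and let $\mathsf h_\lambda$ be the product of its hook lengths. The hook-content and Weyl formulas give
\begin{align}\label{eq:dims}
\dim\mathbb S_\nu(H)=\frac1{\mathsf h_\lambda}\prod_{(i,l)\in\lambda}(m+i-l)\geq\frac{(m/e)^{|\lambda|}}{\mathsf h_\lambda},\qquad
\dim\mathbb S_\lambda(\CC^q)\leq\prod_{r<s}\Bigl(1+\frac m{s-r}\Bigr)\leq\binom{m+q}q^q.
\end{align}
The first inequality uses $m!/(m-\lambda_i)!\geq(m/e)^{\lambda_i}$ in each row.

\emph{Gaussian matrices.} If $W$ has independent standard complex Gaussian entries, Wick's theorem and Schur orthogonality for the symmetric group give
\begin{align}\label{eq:ginibre}
\E\Bigl|\sum_\lambda\Tr[T_\lambda\,\mathbb S_\lambda(W)]\Bigr|^2=\sum_\lambda\mathsf h_\lambda\|T_\lambda\|_\HS^2.
\end{align}

\emph{Concentration.} Let $F$ be a real $1$-Lipschitz function and $a>0$. We use three standard bounds on $\Pr[F\geq\E F+a]$. On the unit sphere of $\CC^q$, it is at most $e^{-(q-1)a^2}$~\cite{Ledoux}. On $\mathrm{SO}(2m)$ with the Hilbert--Schmidt metric, it is at most $e^{-c_0ma^2}$ for an absolute $c_0>0$~\cite{Meckes}. For a determinantal measure whose kernel is a projector of rank $k$, with the Hamming metric, it is at most $e^{-a^2/(8k)}$~\cite[Thm.~3.1]{PP}.

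\section{Moments of the few-body components}\label{app:low}

To prove Prop.~\ref{prop:low}, we express $Y_k$ through the traceless part of the $k$-RDM. We then bound its moments by the Gaussian norm of a polynomial and estimate that polynomial pointwise. Fix $1\leq k\leq m/4$.

\subsection{The traceless part of the RDM}

The $k$-RDM is the operator on $\wedge^kH$ with entries $\Gamma^{(k)}_{I,J}=\bra\Psi\hat c_J^\dagger\hat c_I\ket\Psi$. Define the mutually adjoint maps $y(X)=\sum_i\hat c_i^\dagger X\hat c_i$ and $\partial(X)=\sum_i\hat c_iX\hat c_i^\dagger$. In $\operatorname{End}(\wedge^kH)\simeq\cE_0\oplus\cdots\oplus\cE_k$, the last summand is $\ker\partial$ and its complement is $\operatorname{ran}y$. Let $X_k$ be the component of $\Gamma^{(k)}$ in $\ker\partial$.

\begin{lemma}[Product formula for the traceless part]\label{lem:traceless}
For some $0<\alpha_k\leq4^k$, we have $Y_k=\alpha_k\Tr[X_k(\wedge^kU)X_k(\wedge^kU)^\dagger]$. Moreover, $X_k$ is the restriction to $\wedge^kH$ of $\E_\tau\,\Xi_\tau^{\otimes n}$. Here $\tau\in[-1/2,1/2]$ is a random variable with $\E e^{n\tau^2}\leq2$, and $\Xi_\tau$ is a number-conserving operator on $\wedge\CC^{2p}$. It equals $1$ on the vacuum and $-\tau I$ on the one-particle sector. It has at most $2\cdot4^p$ other nonzero entries, each of modulus at most one.
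\end{lemma}

\begin{proof}
The linear map from an operator on $V$ to its $k$-RDM is equivariant. It thus sends $\varrho_k$ to $X_k$ and is a multiple of an isometry on $\cE_k$. For disjoint $k$-sets $I,J$, the operator $\hat c_I^\dagger\hat c_J\in\cE_k$ has squared norm $\binom{m-2k}{N-k}$ and is mapped to $\binom{m-2k}{N-k}\ket{e_I}\bra{e_J}$. Hence $\alpha_k=D/\binom{m-2k}{N-k}\leq4^k$.

The anticommutation relations give $\partial y-y\partial=m-2l$ on $\operatorname{End}(\wedge^lH)$, and $\partial\Gamma^{(l)}=(N-l+1)\Gamma^{(l-1)}$. Put $a=N-k+1$. It follows that $\partial$ annihilates $\sum_l(-1)^l\mu_l\,y^l(\Gamma^{(k-l)})/l!$ whenever $\mu_{l+1}=\mu_l(a+l)/(2a+l)$. With $\mu_0=1$, this sum differs from $\Gamma^{(k)}$ by an element of $\operatorname{ran}y$, so it equals $X_k$. The $\mu_l$ are the moments of a $\mathrm{Beta}(a,a)$ variable, which we write as $1/2+\tau$. Thus $X_k$ is the $k$-particle part of $\E_\tau e^{-(1/2+\tau)y}(\Gamma)$, where $\Gamma=\bigoplus_l\Gamma^{(l)}$. Since $a\geq m/4$,
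\begin{align}
\E\tau^{2l}=\frac{(2l-1)!!}{4^l\prod_{i=1}^l(2a+2i-1)}\leq\frac{(2l-1)!!}{(2m)^l},\qquad \E e^{n\tau^2}\leq(1-n/m)^{-1/2}\leq2.
\end{align}

Because the blocks have definite particle numbers, $\Gamma$ is the tensor product of the corresponding block operators~\cite[App.~B]{HSO}. The map $e^{-(1/2+\tau)y}$ acts on each factor separately. On a block with branch sets $I_1,I_2$, the resulting operator $\Xi_\tau$ has diagonal entries
\begin{align}
(\Xi_\tau)_{I,I}=\frac12\sum_{l=1}^2\prod_{i\in I}\bigl(\mathbf 1[i\in I_l]-\tfrac12-\tau\bigr).
\end{align}
Its only other nonzero entries equal $1/2$, at $(I_1,I_2)$ and $(I_2,I_1)$.
\end{proof}

\subsection{Comparison with a Gaussian polynomial}

Extend $X_k^{\otimes q}$ by zero to $\wedge(H\otimes\CC^q)$. For a $q\times q$ matrix $W$, define
\begin{align}
f(W)=\Tr\bigl[X_k^{\otimes q}\,{\wedge}(I\otimes W)\bigr].
\end{align}
This polynomial is homogeneous of degree $k$ in each row and in each column of $W$. It does not depend on the diagonal of $W$. Indeed, the derivative of $\wedge(I\otimes W)$ with respect to $W_{rr}$ is $\sum_i\hat c_{i,r}^\dagger\,{\wedge}(I\otimes W)\,\hat c_{i,r}$, and $\partial X_k=0$.

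\begin{lemma}[Gaussian comparison]\label{lem:gauss}
For a standard complex Gaussian matrix $W$, we have $\E Y_k^q\leq(4e/m)^{kq}\,\E|f(W)|^2$.
\end{lemma}

\begin{proof}
Average $X_k^{\otimes q}$ over conjugation by $\wedge(U\otimes I)$. By Eq.~\eqref{eq:howe}, the result has the form $\bigoplus_{|\nu|=kq}I\otimes T_{\nu'}/\dim\mathbb S_\nu(H)$. Its squared Hilbert--Schmidt norm is $\alpha_k^{-q}\,\E Y_k^q=\sum_\nu\|T_{\nu'}\|_\HS^2/\dim\mathbb S_\nu(H)$. The averaging does not change $f$, so $f(W)=\sum_\nu\Tr[T_{\nu'}\mathbb S_{\nu'}(W)]$. Now apply Eqs.~\eqref{eq:dims} and~\eqref{eq:ginibre}.
\end{proof}

\begin{lemma}[Pointwise bound]\label{lem:point}
Let $a_p=8p^2+2\cdot4^p$. If every row and column of $W$ has squared norm at most $1/(8a_p)$, then
\begin{align}
|f(W)|\leq2^q\exp\Bigl(4a_p^2\,n\sum_{r,s}|W_{rs}|^4\Bigr).
\end{align}
\end{lemma}

\begin{proof}
We may set the diagonal of $W$ to zero. Take independent copies $\tau_1,\ldots,\tau_q$ of $\tau$, and let
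\begin{align}
\varphi(W)=\Tr\bigl[(\Xi_{\tau_1}\otimes\cdots\otimes\Xi_{\tau_q})\,{\wedge}(I_{2p}\otimes W)\bigr].
\end{align}
All factors conserve particle number, so they can be regrouped by blocks without signs. By Lem.~\ref{lem:traceless}, $f$ is the part of $\E_\tau\varphi^n$ of degree $k$ in every row. This part is extracted by averaging over row phases, which do not change $|W_{rs}|$. It therefore suffices to prove
\begin{align}\label{eq:phi}
|\varphi(W)|\leq\exp\Bigl(\sum_r\tau_r^2+4a_p^2\sum_{r,s}|W_{rs}|^4\Bigr).
\end{align}

Expand the trace in the Fock basis. A term selects an entry $(I_r,J_r)$ of each $\Xi_{\tau_r}$. Up to sign, it is the product of these entries and of $2p$ minors of $W$. The minor for mode $i$ has rows $\{r:i\in J_r\}$ and columns $\{r:i\in I_r\}$, and the term vanishes unless all minors are square. Let $S=\{r:I_r\neq\varnothing\}$ and $w_r^2=\sum_{s\in S}|W_{rs}|^2\leq1$. By Hadamard's inequality, the product of the minors has modulus at most $\prod_{r\in S}w_r^{|J_r|}$. Summing over the entries gives
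\begin{align}\label{eq:maps}
|\varphi(W)|\leq\sum_{S\subseteq[q]}\prod_{r\in S}\bigl(2p|\tau_r|w_r+2\cdot4^pw_r^2\bigr)\leq\sum_{S\subseteq[q]}\prod_{r\in S}\sum_{s\in S}B_{rs}.
\end{align}
Here $B_{rr}=\tau_r^2/8$ and $B_{rs}=a_p|W_{rs}|^2$ for $r\neq s$, and we used $2p|\tau|w\leq\tau^2/8+8p^2w^2$. All row and column sums of $B$ are at most $1/4$, so also $\|B\|\leq1/4$.

The last expression in Eq.~\eqref{eq:maps} sums over all maps from a subset of $[q]$ to itself, with weight $B_{rs}$ for the arrow $r\to s$. Such a map consists of cycles and a tree directed toward each cyclic vertex. The trees directed toward a given vertex $s$ have total weight at most two. This follows by induction on their depth from $\prod_r(1+2B_{rs})\leq e^{1/2}<2$. Dropping all disjointness constraints gives
\begin{align}
|\varphi(W)|\leq\exp\Bigl(\sum_{l\geq1}\frac{2^l}l\Tr B^l\Bigr)\leq\exp\bigl(2\Tr B+4\|B\|_\HS^2\bigr),
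\end{align}
where we used $\Tr B^l\leq4^{2-l}\|B\|_\HS^2$ for $l\geq2$. This implies Eq.~\eqref{eq:phi}.
\end{proof}

\begin{proof}[Completion of the proof of Prop.~\ref{prop:low}]
Round $q$ up to an even integer. This only changes $A$, and we still have $q+k\leq m$. Set $\eta=\sqrt{(q+k)/m}/(8a_p)$.

First consider a matrix $W$ with rows $\sqrt\eta\,u_r$, where the $u_r$ are unit vectors. Divide its column $s$ by $z_s=\max\{1,\|W_{\cdot s}\|/\sqrt\eta\}$. The resulting matrix satisfies the hypothesis of Lem.~\ref{lem:point}. Since $\sum_sz_s^2\leq2q$, we have $\prod_sz_s^2\leq2^q$. Homogeneity in the columns and $n\leq m/4$ therefore give
\begin{align}
|f(W)|^2\leq2^{kq}4^q\prod_r\exp\bigl((q+k)\|u_r\|_4^4/32\bigr).
\end{align}
For a uniformly random unit vector $u$, the function $\|u\|_4\leq1$ is $1$-Lipschitz, and its mean $\mu$ satisfies $\mu^4\leq2/q$. Thus $\|u\|_4^4\leq16/q+8(\|u\|_4-\mu)_+^2$. Concentration on the sphere gives $\E e^{q\|u\|_4^4/32}\leq2e^{1/2}<4$.

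The rows of a Gaussian matrix have uniform directions and independent lengths, whose $2k$-th moments are at most $(q+k)^k$. Homogeneity in the rows now yields
\begin{align}
\E|f(W)|^2\leq\Bigl[16\,e^{k/32}\bigl(2(q+k)/\eta\bigr)^k\Bigr]^q\leq\bigl(C\sqrt{m(q+k)}\bigr)^{kq}.
\end{align}
Lem.~\ref{lem:gauss} completes the proof.
\end{proof}

\section{Pairing of the replicas}\label{app:pair}

We prove Prop.~\ref{prop:pair} by testing $x_j$ against Gaussian states of the $2j$ replicas. Let $R$ be a traceless Hermitian unitary on $\CC^{2j}$, and let $0<\gamma<1/2$. Define a density matrix $\chi_R$ on $\wedge\CC^{2j}$ by occupying the vectors of an eigenbasis of $R$ independently. The occupation probability is $1-\gamma$ for eigenvalue $+1$ and $\gamma$ for eigenvalue $-1$. The $1$-RDM of $\chi_R$ is $\Gamma_R=(I+\widetilde R)/2$, where $\widetilde R=(1-2\gamma)R$. Also $\chi_R$ is proportional to $\wedge W$ for $W=((1-\gamma)/\gamma)^R$.

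Set $\alpha=\delta/100$. The pairs $r\neq s$ with $|R_{rs}|\geq1-\alpha$ form a matching $\cM$, because the rows of $R$ are unit vectors. Call $R$ \emph{paired} if $|\cM|\geq3j/4$. We show that $\chi_R^{\otimes m}$ has little weight on $x_j$ when $R$ is not paired, and little weight on $Q_j$ when it is. Here $Q_j$ is extended by zero outside $V^{\otimes2j}$.

\subsection{Overlap with the input}

\begin{lemma}[Overlap bound]\label{lem:overlap}
For all $R$ and $\gamma$, we have $D^j\bra{x_j}\chi_R^{\otimes m}\ket{x_j}\leq1$. If $R$ is not paired, the bound improves to $e^{-\beta_1mj}$, where $\beta_1>0$ depends only on $p$.
\end{lemma}

\begin{proof}
The distribution $\mu(S)=\bra{e_S}\chi_R\ket{e_S}$ on subsets of $[2j]$ is determinantal with kernel $\Gamma_R$. Let $\Sigma$ be diagonal with entries $z_r=1$ for $r\in S$ and $z_r=-1$ otherwise. Then $\mu(S)=4^{-j}|\det(\Sigma+\widetilde R)|$. The matrix $X=(\Sigma\widetilde R)^2$ is a contraction. Define
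\begin{align}
F(S)=2j+\Tr X=2j+\sum_{r,s}z_rz_s|\widetilde R_{rs}|^2\in[0,4j].
\end{align}
The arithmetic--geometric mean inequality for the squared singular values of $I-X$ gives
\begin{align}\label{eq:comp}
\mu(S)\mu(S^c)=16^{-j}|\det(I-X)|\leq16^{-j}\bigl(2-\Tr X/j\bigr)^j\leq4^{-j}e^{-F(S)/4}.
\end{align}
After grouping by modes, $x_j$ is a tensor product of $n$ vectors of the form $v=2^{-j}\sum_S\pm\,e_S^{\otimes p}\otimes e_{S^c}^{\otimes p}$. Use the triangle inequality, then Eq.~\eqref{eq:comp} with $p\geq2$, and then Cauchy--Schwarz:
\begin{align}
\bigl\|(\chi_R^{1/2})^{\otimes2p}v\bigr\|\leq2^{-j}\sum_S\bigl(\mu(S)\mu(S^c)\bigr)^{p/2}\leq2^{-jp}\sum_Se^{-F(S)/8}\sqrt{\mu(S)\mu(S^c)}\leq2^{-jp}\bigl(\E_\mu e^{-F/4}\bigr)^{1/2}.
\end{align}
Since $D\leq2^m$, we obtain $D^j\bra{x_j}\chi_R^{\otimes m}\ket{x_j}\leq(\E_\mu e^{-F/4})^n\leq1$.

For $r\neq s$, the determinantal formula gives $\E z_rz_s=\widetilde R_{rr}\widetilde R_{ss}-|\widetilde R_{rs}|^2$. The rows of $\widetilde R$ have norm at most one, so $|\sum_{r\neq s}|\widetilde R_{rs}|^2\widetilde R_{rr}\widetilde R_{ss}|\leq\sum_r\widetilde R_{rr}^2$. It follows that
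\begin{align}
\E_\mu F\geq2j-\sum_{r\neq s}|R_{rs}|^4\geq\sum_r\Bigl(1-\max_{s\neq r}|R_{rs}|\Bigr).
\end{align}
If $R$ is not paired, more than $j/2$ replicas are unmatched, and $\E_\mu F\geq\alpha j/2$.

Changing one $z_r$ changes $F/4$ by at most one. Moreover, $\mu$ is a marginal of the determinantal measure whose kernel is the rank-$2j$ projector with diagonal blocks $\Gamma_R$, $I-\Gamma_R$ and off-diagonal blocks $\sqrt{\Gamma_R(I-\Gamma_R)}$. The concentration bound of App.~\ref{app:prelim} therefore gives
\begin{align}
\E_\mu e^{-F/4}\leq e^{-\alpha j/16}+e^{-\alpha^2j/4096}.
\end{align}
Convexity on $[0,4j]$ also gives $\E_\mu e^{-F/4}\leq1-(1-e^{-j})\alpha/8\leq1-\alpha/16$. Using the first bound for large $j$ and the second for the remaining $j$, we find $\E_\mu e^{-F/4}\leq e^{-2p\beta_1j}$ for some $\beta_1>0$.
\end{proof}

\subsection{Paired Gaussian states}

\begin{lemma}[Paired states have many pairs]\label{lem:paired}
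If $R$ is paired, $\gamma\leq\alpha$, and $j\leq m$, then $\Tr(Q_j\chi_R^{\otimes m})\leq4e^{-\delta mj/4}$.
\end{lemma}

\begin{proof}
\emph{Reduction to commuting projectors.} Let $\cN_\cM=\sum_{e\in\cM}\Pi_e\leq\cN$. Any $\Pi_e$ commutes with all but at most two terms of $\cN_\cM$, and its product with each of those has norm at most $\zeta$. Expanding $e^{\pm\theta\Pi}=I+(e^{\pm\theta}-1)\Pi$ gives, for $\theta\geq0$,
\begin{align}
\|e^{\theta\cN_\cM}\Pi_ee^{-\theta\cN_\cM}-\Pi_e\|\leq3e^{2\theta}\zeta.
\end{align}
The operator $Z(\theta)=e^{\theta\cN_\cM}e^{-\theta\cN}$ satisfies $Z'=(\cN_\cM-e^{\theta\cN_\cM}\cN e^{-\theta\cN_\cM})Z$. For $\theta\leq K$, the Hermitian part of the prefactor is at most $6j^2e^{2K}\zeta$. This is exponentially small because $\delta<1/20$. Hence $\|Z(K)\|\leq2$, and on $V^{\otimes2j}$,
\begin{align}\label{eq:CT}
Q_j\leq e^{Kj}e^{-2K\cN}\leq4e^{Kj}e^{-2K\cN_\cM}.
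\end{align}

\emph{Reduction to occupation numbers.} For $e=\{r,s\}\in\cM$, let $\hat J_e\leq N$ be the total spin of the $\mathrm{SU}(2)$ that mixes these two replicas. The summand $\cE_k\subset V\otimes V$ has $\nu=(2^k,1^{m-2k})$, so by Eq.~\eqref{eq:howe} its spin is $N-k$. Thus $K\Pi_e\geq K-(N-\hat J_e)$ on $V^{\otimes2j}$.

Write $R_{rs}=|R_{rs}|e^{i\phi}$, and let $u_e^\pm\in\CC^{2j}$ have entries $1/\sqrt2$ at $r$, $\pm e^{-i\phi}/\sqrt2$ at $s$, and zero elsewhere. Let $\hat n_e^\pm$ count the particles in $H\otimes u_e^\pm$. Since $(\hat n_e^+-\hat n_e^-)/2$ is a spin component,
\begin{align}
2(N-\hat J_e)\leq\hat H_e:=(m-\hat n_e^+)+\hat n_e^-.
\end{align}
All $\hat J_e$ and $\hat H_e$ with $e\in\cM$ commute, and the $\hat J_e$ preserve $V^{\otimes2j}$. Eq.~\eqref{eq:CT} and $|\cM|\geq3j/4$ therefore give $Q_j\leq4e^{-Kj/2}\exp(\sum_{e\in\cM}\hat H_e)$ on the full Fock space.

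\emph{Expectation in the Gaussian state.} The expectation of the last exponential in $\chi_R^{\otimes m}$ is $(\E e^{h_++h_-})^m$. Here $h_+$ counts the empty orbitals among the $u_e^+$, and $h_-$ counts the occupied orbitals among the $u_e^-$, in the state $\chi_R$. Both are counts of determinantal processes, so $\det(I+B)\leq e^{\Tr B}$ for $B\geq0$ gives $\E e^{2h_\pm}\leq\exp((e^2-1)\E h_\pm)$. Also
\begin{align}
\E(h_++h_-)=\sum_{\{r,s\}\in\cM}(1-|\widetilde R_{rs}|)\leq3\alpha j.
\end{align}
By Cauchy--Schwarz, $\Tr(Q_j\chi_R^{\otimes m})\leq4\exp(-Kj/2+12\alpha mj)\leq4e^{-\delta mj/4}$.
\end{proof}

\subsection{Averaging over Gaussian states}

Let $\overline\chi=\E_R\chi_R^{\otimes m}$, where $R$ is distributed invariantly under $\mathrm U(2j)$. Set $\cD_j=\binom{m+2j}{2j}^{2j}$ and $\ell(\gamma)=-2\log(1-\gamma)-2\gamma\log\gamma$. Let $P_\gamma$ project onto the summands of Eq.~\eqref{eq:howe}, for $q=2j$, with $\sum_i|\nu_i-j|\leq2\gamma mj$.

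\begin{lemma}[Covering by Gaussian states]\label{lem:cover}
The operator $\overline\chi$ is a scalar on each summand of Eq.~\eqref{eq:howe}, and $P_\gamma\leq\cD_je^{\ell(\gamma)mj}\,\overline\chi$. Moreover, $\E Y^j\leq\cD_j$ for every $j\geq1$.
\end{lemma}

\begin{proof}
On the summand $\nu$, the operator $\chi_R^{\otimes m}$ acts only on the second factor and is positive. Its average is the normalized trace on that factor. This is at least any one eigenvalue divided by $\cD_j$, by Eq.~\eqref{eq:dims}. Order an eigenbasis $v_1,\ldots,v_{2j}$ of $R$ with eigenvalue $+1$ first. The vector $\bigotimes_i(v_1\wedge\cdots\wedge v_{\nu_i})$ has eigenvalue at least $(1-\gamma)^{2mj}\gamma^{\sum_i|\nu_i-j|}$. This proves the first two claims.

The $\mathrm{SU}(m)$-invariant vectors in $V^{\otimes2j}$ have $\nu=(j,\ldots,j)$. Hence $\E Y^j\leq D^j\bra{x_j}P_\gamma\ket{x_j}\leq\cD_je^{\ell(\gamma)mj}$ by Lem.~\ref{lem:overlap}. Now let $\gamma\to0$.
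\end{proof}

\begin{proof}[Completion of the proof of Prop.~\ref{prop:pair}]
Let $\beta_2=\min\{\beta_1,\delta/4\}$, and fix $\gamma\leq\alpha$ with $\ell(\gamma)\leq\beta_2/4$. Assume $c\leq\delta/2$. For every $R$, Lems.~\ref{lem:overlap} and~\ref{lem:paired} give
\begin{align}
D^j\|Q_j\chi_R^{\otimes m}x_j\|^2\leq\Tr(Q_j\chi_R^{\otimes m})\,D^j\bra{x_j}\chi_R^{\otimes m}\ket{x_j}\leq4e^{-\beta_2mj}.
\end{align}
By the triangle inequality, the same bound holds for $D^j\|Q_j\overline\chi x_j\|^2$. Since $Q_j$ commutes with $\mathrm U(m)$, it commutes with $\overline\chi$. Lem.~\ref{lem:cover} therefore implies
\begin{align}\label{eq:lowcharge}
D^j\|P_\gamma Q_jx_j\|^2\leq4\cD_j^2e^{-\beta_2mj/2}.
\end{align}

Expand $L^{t-j}$ into products $\prod_iY_{k_i}$. Let $w_\leq$ collect those with $\sum_ik_i\leq\gamma mj$, and let $w_>$ collect the rest. As in Sec.~\ref{sec:pairing}, this splits $\Omega_j=\Omega_\leq+\Omega_>$ into positive operators commuting with $Q_j$. Eq.~\eqref{eq:weighted} with $q=2t$ gives $\|w_\leq\|_1\leq2^t$ and $\|w_>\|_2\leq2^{t-\gamma mj}$.

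Every weight of $\bigotimes_i\cE_{k_i}$, or of its dual, has sum zero and $\ell^1$-norm at most $2\sum_ik_i$. A summand $\nu$ in $V^{\otimes2j}$ is equivalent under $\mathrm{SU}(m)$ to the representation with zero-sum highest weight $(\nu_i-j)_i$. By Schur orthogonality, $\Omega_\leq$ vanishes outside $\operatorname{ran}P_\gamma$, so $\Omega_\leq\leq2^tP_\gamma$. For the other part, positivity gives $D^j\bra{x_j}\Omega_>Q_j\ket{x_j}\leq\E[Y^jw_>]$. Eq.~\eqref{eq:lowcharge}, Cauchy--Schwarz, and Lem.~\ref{lem:cover} now yield
\begin{align}
\avg{Q_j}_j\leq2^{t+2}\cD_j^2e^{-\beta_2mj/2}+2^{t-\gamma mj}\cD_{2j}^{1/2}.
\end{align}
For $1\leq j\leq t\leq cm$, we have $t\leq cmj$ and $\log\cD_j\leq\log\cD_{2j}\leq16c\log\bigl(e+e/(4c)\bigr)\,mj$. Both coefficients of $mj$ tend to zero with $c$. The claim follows with $\beta=\min\{\beta_2,\gamma\}/8$ and sufficiently small $c$.
\end{proof}

\section{General Gaussian evolution}

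\begin{proof}[Proof of Thm.~\ref{thm:active}]
We may assume $t\leq m$. The Haar measure on $\mathrm{SO}(2m)$ is invariant under passive unitaries. By Thm.~\ref{thm:main}, we may therefore replace the $t$ input copies by $\sigma_t$ at a cost of $Ct/m$.

Let $P$ project onto $V$, let $D'=2^{m-1}$ be the dimension of the parity sector, and set
\begin{align}
M=P\hat OP\hat O^\dagger P,\qquad Z=D'\,\Tr M/D^2.
\end{align}
Then $0\leq Z\leq D'/D\leq\sqrt m$, and $\E Z=1$ by irreducibility. Since $0\leq M\leq I$, the cycle expansion gives $t!\Tr(P_{\mathrm{sym}}M^{\otimes t})\leq(\Tr M+t)^t$. The averaged state $\overline\sigma=\E\,\hat O^{\otimes t}\sigma_t\hat O^{\dagger\otimes t}$ thus satisfies
\begin{align}
\binom{D'+t-1}t\Tr\overline\sigma^2\leq e^{t^2/D'}\bigl(\|Z\|_t+tD'/D^2\bigr)^t.
\end{align}
By the Cauchy--Schwarz step following Eq.~\eqref{eq:L2}, it suffices to prove $\E Z^t\leq1+Ct^2/m^2$.

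Let $J$ be the complex structure for which $e^{\theta J}$ is the Majorana rotation generated by the particle number. Put $J'=OJO^T$ and $x=-\Tr(JJ')/(2m)\in[-1,1]$. For $G\in\mathrm{SO}(2m)$, conjugation by $\hat G$ acts as $\wedge G$ on Majorana monomials. Hence $|\Tr\hat G|^2=\det(I+G)\leq(2+\Tr G/m)^m$. For $G=e^{\theta J}e^{\phi J'}$, this reads
\begin{align}
|\Tr\hat G|\leq2^m\Bigl(\frac{1+x}2\cos^2\frac{\theta+\phi}2+\frac{1-x}2\cos^2\frac{\theta-\phi}2\Bigr)^N.
\end{align}
Write $P$ and $\hat OP\hat O^\dagger$ as Fourier integrals over $\theta$ and $\phi$. With $a_l=4^{-l}\binom{2l}l$ and $B\sim\mathrm{Bin}(N,(1+x)/2)$, we obtain $Z\leq\E_B[a_Ba_{N-B}]/(2a_N^2)$. By Stirling's formula, $a_Ba_{N-B}/(2a_N^2)$ is at most $1+C/m+C(2B/N-1)^2$ when $|2B/N-1|\leq3/4$, and it is always at most $Cm$. Hoeffding's inequality then gives
\begin{align}
Z\leq1+C/m+Cx^2\qquad\text{whenever }|x|\leq1/2.
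\end{align}
The function $x$ has mean zero and is $\sqrt{2/m}$-Lipschitz, so $\Pr[|x|\geq a]\leq2e^{-c_0m^2a^2/2}$. Together with $Z\leq\sqrt m$, this yields $\E\max\{1,Z\}^{4t}\leq C$ for $t\leq m$.

The operators on the parity sector decompose into inequivalent irreducible representations, labeled by the Majorana degrees $0,2,\ldots,m$. The degree-two component of $P$ vanishes, and the higher components lie in representations of dimension at least $\binom{2m}4$. Schur orthogonality gives $\E(Z-1)^2\leq(D'/D)^2/\binom{2m}4\leq Cm^{-3}$. Finally, Taylor's theorem, $|Z-1|\leq\sqrt m$, and H\"older's inequality give
\begin{align}
\E Z^t-1\leq t^2\,\E\bigl[(Z-1)^2\max\{1,Z\}^t\bigr]\leq Ct^2m^{1/4}\bigl(\E(Z-1)^2\bigr)^{3/4}\leq Ct^2/m^2.
\end{align}
\end{proof}

\end{document}
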